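# Federated Diffusion Training without Smoothness: Mismatched Synthetic Data Give a Near-Optimal Quadratic Saving in Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDDPM trains a diffusion model on non-IID clients and corrects it at the server with synthetic data. Its $O(1/\sqrt T)$ convergence theorem assumes smooth sample losses, bounded heterogeneity and unbiased synthetic gradients. We show that unbiasedness can be enforced and that smoothness can be dropped. Our algorithm, FedDDPM-U, contacts the clients at random times and uses each reply both to debias the current step and to refit the synthetic data. With exact client gradients and a finite $\chi^2$ mismatch, it finds a $(\delta,\epsilon)$-stationary point of a Lipschitz non-convex objective in $O(\delta^{-1/2}\epsilon^{-3/2})$ rounds. The best dimension-free bound we know of is $O(\delta^{-1}\epsilon^{-3})$. The analysis covers client sampling, gradient noise and irreducible bias. A lower bound, which allows local steps and unlimited server computation, matches the mismatch, sampling and noise terms up to logarithms.

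## I. Introduction

Diffusion models [2] need large training sets, which in practice are often divided among clients with different distributions. Peng, Wang, Chen, Rao and Shen [1] proposed FedDDPM for this form of federated learning (FL). Every client first uploads a locally trained generator. The server samples an auxiliary dataset from these generators and trains on it after each aggregation.

Theorem 1 of [1] bounds the average squared gradient after $T$ rounds by $O(1/\sqrt T)$. Two hypotheses of its proof are restrictive. Every sample loss must be smooth, which excludes ReLU networks. The auxiliary gradient must also be unbiased for the real objective, which an imperfect generator does not guarantee.

We remove both hypotheses by changing the correction step. Our contributions are the following.

1. We propose FedDDPM-U, whose server gradients are exactly unbiased even when the auxiliary data are not. When client noise and irreducible bias are small, $T$ rounds support order $T^2$ server steps with bounded average variance.
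2. We prove a convergence theorem that recovers the rate of [1] under weaker assumptions and extends to non-smooth objectives. There it reduces the noiseless round complexity from order $\epsilon^{-3}$ to $\epsilon^{-3/2}$.
3. We prove that the non-smooth round complexity is optimal up to logarithmic factors.

Section II reviews earlier work. Sections III and IV present and analyze the algorithm, and Section V gives a variance-reduced variant. Section VI proves the lower bound, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Related Work

### A. FL and Auxiliary Data

Chayti and Karimireddy [3] show that uncorrected steps on a biased auxiliary loss leave an error floor, and they remove it under Hessian similarity. Fixed proxies with similar Hessians are also used in [4], [5]. Without server data, Cheng et al. [6] and Wang et al. [7] dispense with bounded heterogeneity. All of these results require smoothness of the local losses or of the proxy error.

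### B. Non-Smooth Non-Convex Optimization

Zhang et al. [8] introduced the complexity theory of $(\delta,\epsilon)$-stationarity. Cutkosky, Mehta and Orabona [9] obtained the optimal stochastic complexity $O(\delta^{-1}\epsilon^{-3})$, and [10] obtained the same order for decentralized networks. Without auxiliary information, $\Omega(\epsilon^{-2})$ queries are needed even with exact gradients [11]. The results closest to ours are [3] and [9].

### C. Origins of the Techniques

Correcting a prediction by a rarely observed residual is augmented inverse-probability weighting [12], with related uses in [13], [14]. Refitting synthetic data to query answers comes from private data release [15], [16]. Our refitting step is a Widrow–Hoff update, analyzed as in [17]. The optimizers and their basic analyses come from [9], [18], [19].

The lower bound uses chain functions [20], random masking [21] and alternating ownership [22]. We add a tree whose links have very different lengths, so that many rounds are needed inside a single ball of radius $\delta$.

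## III. The FedDDPM-U Algorithm

### A. Preliminaries

*1) Diffusion loss.* A sample $\xi$ consists of a time step, a noised image and a regression target. The loss $\ell(w;\xi)$ is the squared error of the network with parameters $w\in\mathbb R^d$. Our theorems hold for general losses.

*2) Federated learning.* Write $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$. Client $i$ has distribution $P_i$ and loss $f_i=\mathbb E_{P_i}\ell(\cdot;\xi)$. As in the analysis of [1], the objective is $f=\operatorname{avg}_i f_i$. Each round samples $n$ clients uniformly without replacement, and each of them computes $K$ stochastic gradients. The initial point satisfies $f(w_1)-\inf f\le\Delta$.

At a kink, $\nabla\ell$ denotes any fixed measurable choice, and $\nabla f_i$ denotes its mean under $P_i$. We require $\operatorname{avg}_i\nabla f_i$ to equal the gradient of $f$ almost everywhere, and everywhere when $f$ is assumed smooth.

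*3) Auxiliary data.* Let $Q_i$ be the distribution of the auxiliary samples for client $i$, and let $Q=\operatorname{avg}_iQ_i$. For a signed weight function $a_i\in L^2(Q_i)$, define

$$\Phi_i(w)a_i=\mathbb E_{Q_i}\big[a_i(\xi)\big(\nabla\ell(w;\xi)-\mathbb E_{Q_i}\nabla\ell(w;\cdot)\big)\big],$$

$$m_i(w;a_i)=\mathbb E_{Q_i}\nabla\ell(w;\cdot)+\Phi_i(w)a_i .$$

Thus $m_i$ is the server's prediction of $\nabla f_i$. The matrix $\Phi_i\Phi_i^*$ is the gradient covariance under $Q_i$. For $a=(a_1,\dots,a_N)$, put $\|a\|^2=\operatorname{avg}_i\mathbb E_{Q_i}a_i^2$.

### B. Algorithm Description

The server runs an optimizer for $S=ET$ steps, and Algorithm 1 answers its gradient queries. The number of rounds is binomial with mean $T$. The constants $\lambda$ and $\chi$ are defined in Section IV.

**Algorithm 1 (FedDDPM-U).** Set $a=0$, $\nu=N/n^2$ and $\eta=1/(4\lambda(1+\nu))$. At step $s=1,\dots,S$, given the query point $u_s$:

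1. Draw $\xi^0\sim Q$. If $a\ne0$, independently draw $(i,\xi)$ from the law $a_i(\xi)^2Q_i(d\xi)/(N\|a\|^2)$, and then draw $\xi'\sim Q_i$. Set
$$\tilde m_s=\nabla\ell(u_s;\xi^0)+\frac{\|a\|^2}{a_i(\xi)}\big(\nabla\ell(u_s;\xi)-\nabla\ell(u_s;\xi')\big),$$
omitting the second term if $a=0$.
2. With probability $1-1/E$, return $g_s=\tilde m_s$ without communicating.
3. Otherwise send $u_s$ to a random set $Z$ of $n$ clients. Client $i$ uploads the mean $\hat g_i$ of $K$ stochastic gradients at $u_s$. Put
$$\hat x_i=\hat g_i-m_i(u_s;a_i),\qquad \hat x=\frac1n\sum_{i\in Z}\hat x_i,\qquad \theta_i=\hat x+\nu\mathbf 1_{i\in Z}\,\hat x_i .$$
Replace every $a_i$ by $a_i+\eta\,\Phi_i(u_s)^*\theta_i$ and project $a$ onto $\{\|a\|\le\chi\}$. Return $g_s=\tilde m_s+E\hat x$.

As in FedDDPM, a sampled client receives one vector and uploads one vector. A server step costs three sample gradients. For finite auxiliary sets, a round costs two further passes over them. For general $Q_i$, we assume that the server can evaluate the corresponding expectations and sample as in step 1.

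## IV. Convergence Analysis of FedDDPM-U

For a Lipschitz function, let $\partial_\delta f(w)$ be the convex hull of all Clarke subgradients at points within distance $\delta$ of $w$. Write $\|\partial_\delta f(w)\|$ for the smallest norm in this set. The point $w$ is $(\delta,\epsilon)$-stationary if this norm is at most $\epsilon$ [8].

**Assumption 1 (Local Stochastic Gradients).** Each call of client $i$ at $w$ uses fresh randomness. It has mean $\nabla f_i(w)$ and variance at most $\sigma_l^2$.

**Assumption 2 (Auxiliary Variance).** For all $w$, the variance of $\nabla\ell(w;\xi)$ under $Q$ is at most $\sigma_a^2$. Its covariance under each $Q_i$ has largest eigenvalue at most $\lambda$, where $\lambda>0$.

**Assumption 3 (Mismatch).** There are weights $h$, unknown to the algorithm, with $\|h\|\le\chi$, such that the residuals $d_i(w)=\nabla f_i(w)-m_i(w;h_i)$ satisfy

$$\|\operatorname{avg}_id_i(w)\|^2+\tfrac1n\operatorname{avg}_i\|d_i(w)\|^2\le\beta^2\quad\text{for all }w.$$

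Assumption 3 covers the following situations.

- Under the assumptions of [1], take every $Q_i$ to be the pooled auxiliary distribution and $h=0$. Then $\chi=0$ and $\beta^2=\sigma_g^2/n$, where $\sigma_g$ is the heterogeneity bound of [1].
- If the auxiliary gradients have bounded bias, $h=0$ is again admissible.
- If the $\chi^2$-divergences of $P_i$ from $Q_i$ average to at most $\chi^2$, then $h_i=dP_i/dQ_i-1$ gives $\beta=0$, however different the clients are.

Define

$$V=\frac{8\lambda\chi^2(1+N/n^2)}{T^2}+\frac2T\Big(\beta^2+\frac{\sigma_l^2}{nK}\Big)+\frac{(1+2\chi^2)\sigma_a^2}{ET}.\tag{1}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $f$ is $L$-smooth, SGD driven by Algorithm 1 with a suitable step size satisfies*

$$\frac1S\sum_{s=1}^S\mathbb E\|\nabla f(w_s)\|^2\le2\sqrt{2L\Delta V}+\frac{2L\Delta}{ET}.$$

*(b) If $f$ is only $G$-Lipschitz, put $W=V+G^2/(ET)$. For every $\delta>0$, the optimizer described in the proof returns $\hat w$ with*

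$$\mathbb E\|\partial_\delta f(\hat w)\|\le8\Big(\frac{\Delta W}{\delta}\Big)^{1/3}+4\sqrt W .$$

The proof rests on two lemmas, both valid for arbitrary adaptive queries. Let $\mathbb E_s$ condition on the past and on $u_s$. With the weights held at the start of step $s$, put

$$x_i=\nabla f_i(u_s)-m_i(u_s;a_i),\qquad \bar x=\operatorname{avg}_ix_i,\qquad Y_s=\|\bar x\|^2+\frac1n\operatorname{avg}_i\|x_i\|^2+\frac{\sigma_l^2}{nK}.$$

**Lemma 1.** *The prediction errors satisfy*

$$\frac1E\sum_{s=1}^S\mathbb EY_s\le8\lambda\chi^2(1+\nu)+2T\Big(\beta^2+\frac{\sigma_l^2}{nK}\Big).$$

**Lemma 2.** *We have $\mathbb E_sg_s=\operatorname{avg}_i\nabla f_i(u_s)$ and $\sum_{s=1}^S\mathbb E\|g_s-\mathbb E_sg_s\|^2\le S^2V$.*

**Proof of Theorem 1.** (a) Take $u_s=w_s$ and $w_{s+1}=w_s-\gamma g_s$ with $\gamma\le1/L$. Smoothness and unbiasedness give

$$\mathbb E_sf(w_{s+1})\le f(w_s)-\frac\gamma2\|\nabla f(w_s)\|^2+\frac{L\gamma^2}2\mathbb E_s\|g_s-\mathbb E_sg_s\|^2 .$$

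By Lemma 2, the average squared gradient is at most $2\Delta/(\gamma S)+L\gamma SV$. Choose $\gamma=\min\{1/L,\ S^{-1}\sqrt{2\Delta/(LV)}\}$.

(b) We use the online-to-non-convex conversion of [9]. Let $y=(\Delta/\delta)^{2/3}W^{-1/3}$. If $y>S$, then $(\Delta W/\delta)^{1/3}=\sqrt{yW}\ge G$, and any output satisfies the claim. Otherwise set

$$J=\lceil y\rceil,\qquad B=\lfloor S/J\rfloor,\qquad r=\frac{\delta}{2B},\qquad \gamma=\frac{r\sqrt J}{S\sqrt W}.$$

Run $J$ consecutive segments of $B$ steps, resetting $z_s=0$ at the start of each. Within a segment, use

$$w_{s+1}=w_s+z_s,\qquad u_s=w_s+\tau_sz_s+U_s,\qquad z_{s+1}=\operatorname{Proj}_{\|z\|\le r}(z_s-\gamma g_s).$$

Here $\tau_s$ is uniform on $[0,1]$ and $U_s$ is uniform on the ball of radius $\min\{\delta/2,\Delta/G\}$, all independent. Output the first iterate of a uniformly random segment.

The function $\hat f(w)=\mathbb Ef(w+U_1)$ is continuously differentiable, and $\hat f(w_1)-\inf\hat f\le2\Delta$. Each $u_s$ has a density, so Lemma 2 gives $\mathbb E_sg_s=\nabla f(u_s)$ almost surely. Integrating over $\tau_s$ and $U_s$ yields $\mathbb E[\hat f(w_{s+1})-\hat f(w_s)]=\mathbb E\langle g_s,z_s\rangle$. Hence

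$$\sum_s\mathbb E\langle g_s,z_s\rangle\ge-2\Delta .$$

Let $\bar g_j$ be the mean of $\nabla f(u_s)$ over segment $j$. Apply the regret bound of projected online gradient descent with comparator $-r\bar g_j/\|\bar g_j\|$, or $0$ if $\bar g_j=0$. With sums taken over the segment,

$$\sum\langle g_s,z_s\rangle\le\frac{r^2}{2\gamma}+\frac\gamma2\sum\|g_s\|^2-rB\|\bar g_j\|+r\Big\|\sum\big(g_s-\nabla f(u_s)\big)\Big\| .$$

Lemma 2 gives $\sum_s\mathbb E\|g_s\|^2\le S^2W$. By martingale orthogonality and Cauchy–Schwarz, the last terms of the $J$ segments have total expectation at most $rS\sqrt{JW}$. Therefore

$$rB\sum_j\mathbb E\|\bar g_j\|\le2\Delta+2rS\sqrt{JW}.$$

All queries of a segment lie within $\delta$ of its first iterate, and $S/B\le2J$. It follows that

$$\mathbb E\|\partial_\delta f(\hat w)\|\le\frac{4\Delta}{\delta J}+4\sqrt{JW}.$$

The claim follows from $y\le J\le y+1$. ∎

**Remark 1.** Let $\beta=0$ and $\epsilon\le\Delta/\delta$. Part (b) reaches accuracy $\epsilon$ with

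$$T=O\bigg(1+\Big(1+\frac{\sqrt N}{n}\Big)\frac{\chi\sqrt{\lambda\Delta}}{\delta^{1/2}\epsilon^{3/2}}+\frac{\sigma_l^2\Delta}{nK\delta\epsilon^3}\bigg)\tag{2}$$

and $O\big(T+(G^2+(1+\chi^2)\sigma_a^2)\Delta/(\delta\epsilon^3)\big)$ server steps. Running [9] on client mini-batches gives instead

$$T=O\Big(\Big(G^2+\frac{\sigma_g^2}n+\frac{\sigma_l^2}{nK}\Big)\frac{\Delta}{\delta\epsilon^3}\Big).$$

The part of this cost that local computation cannot reduce thus falls from order $\epsilon^{-3}$ to $\epsilon^{-3/2}$. A positive $\beta$ adds $O(\beta^2\Delta/(\delta\epsilon^3))$ rounds and causes no error floor.

**Remark 2.** In the setting of [1], whose Lemma 2 uses $\sigma_a\le\sigma_l$, the leading term of part (a) is of order

$$\sqrt{\frac{L\Delta}{T}\Big(\frac{\sigma_l^2}E+\frac{\sigma_l^2}{nK}+\frac{\sigma_g^2}n\Big)} .$$

The bound in [1] contains a term $\sigma_l^2/\sqrt T$ that does not decrease with $n$, $K$ or $E$. Part (a) also needs smoothness of $f$ only.

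**Remark 3.** Access to individual auxiliary samples is essential. Let $\ell(w;\pm1)=\pm F(w)$ for a Lipschitz function $F$. Let all real samples equal $+1$, and let $Q_i$ be uniform. Then $\chi=1$ and $\beta=0$, but the mean auxiliary loss is zero. A method that uses only this mean therefore faces the $\Omega(\epsilon^{-2})$ query bound of [11].

## V. The FedDDPM-U+ Algorithm

Suppose now that every sample loss is $L$-smooth, as in [1], and that $\beta=0$. Suppose also that clients can evaluate one random sample at two points, and that they upload $\nabla f_i(w_1)$ with their generators. Algorithm 1 can then be combined with the variance reduction of [19].

Put $\sigma^2=\max\{\sigma_l^2,\lambda\}$. For $\omega\in(0,1]$ and $\|w-w'\|\le\omega\sigma/L$, consider the field

$$\mathcal G(w,w';\xi)=\omega^{-1}\big(\nabla\ell(w';\xi)-(1-\omega)\nabla\ell(w;\xi)\big).$$

It differs from $\nabla\ell(w';\xi)$ by at most $\sigma$. It therefore satisfies Assumptions 1 and 2 with $(\sigma_l,\sqrt\lambda,\sigma_a)$ replaced by $(2\sigma,2\sigma,\sigma_a+\sigma)$. It satisfies Assumption 3 by linearity. Let $V^+$ be (1) with these values.

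FedDDPM-U+ starts from $v_1=\nabla f(w_1)$ and iterates

$$w_{s+1}=w_s-\frac{\omega\sigma}L\frac{v_s}{\|v_s\|},\qquad v_{s+1}=(1-\omega)v_s+\omega g_s .$$

Here $0/0=0$, and $g_s$ is the answer of Algorithm 1 for the field $\mathcal G(w_s,w_{s+1};\cdot)$.

**Corollary 1.** *For $\omega=\min\{1,\ (L\Delta/\sigma)^{2/3}(V^+)^{-1/3}/S\}$,*

$$\frac1S\sum_{s=1}^S\mathbb E\|\nabla f(w_s)\|\le4\Big(\frac{L\Delta V^+}\sigma\Big)^{1/3}+\frac{L\Delta}{\sigma ET}.$$

**Proof.** The proofs of Lemmas 1 and 2 do not use that the field is a gradient, so both apply to $\mathcal G$. The error $e_s=v_s-\nabla f(w_s)$ obeys $e_{s+1}=(1-\omega)e_s+\omega(g_s-\mathbb E_sg_s)$. Hence $\sum_s\mathbb E\|e_s\|^2\le\omega S^2V^+$. With $r=\omega\sigma/L$, smoothness gives

$$f(w_{s+1})\le f(w_s)-r\|\nabla f(w_s)\|+2r\|e_s\|+Lr^2/2 .$$

Sum over $s$ and use $SV^+\ge\sigma^2$. The average gradient norm is then at most $L\Delta/(\sigma\omega S)+3\sqrt{\omega SV^+}$, which gives the claim. ∎

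For large $E$, the square of this bound is $O((L\Delta\sigma/(nKT))^{2/3})+O(T^{-4/3})$. For comparison, [6] uses no auxiliary data and bounds the mean squared gradient by $O((L\Delta\sigma_l/(n\sqrt KT))^{2/3})+O(T^{-1})$. We do not claim that Corollary 1 is optimal.

## VI. Optimality of the Round Complexity

We consider all randomized protocols of the following kind. The server knows $\ell$ and every $Q_i$, and it may compute without limit. In each round, the $n$ randomly sampled clients receive the whole history. Each makes $K$ adaptive calls to its gradient oracle and reports the results. Real data are accessed only through these calls. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *Let $N\ge2$, $T\ge1$, $\iota=\log(2NKT)$ and*

$$0<\epsilon\le c\min\Big\{\frac{\Delta}{\delta\iota},\ \frac{\chi^2\lambda\delta}{N\Delta}\Big\}.$$

*Consider all instances, in all dimensions, that satisfy Assumptions 1–3 with $\beta=0$ and finite $\sigma_a$, have initial gap at most $\Delta$, and have $G\le C(\chi\sqrt\lambda+\chi^2\lambda\delta/\Delta)$. If a protocol uses at most $T$ expected rounds and attains $\mathbb E\|\partial_\delta f(\hat w)\|\le\epsilon$ on each of them, then*

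$$T\ge\frac c{\iota^2}\bigg[\Big(1+\frac{\sqrt N}n\Big)\frac{\chi\sqrt{\lambda\Delta}}{\delta^{1/2}\epsilon^{3/2}}+\frac{\sigma_l^2\Delta}{nK\delta\epsilon^3}\bigg].$$

### A. The Hard Function

Fix integers $J,B\ge1$, unrelated to those of Section IV. Put $M=J(B+1)$ and $b=B^{-1/2}$. The coordinates of $x$ are indexed by the non-root nodes of a binary tree of depth $M$. Its levels form $J$ stages. Each stage has $B$ *short* levels followed by one *long* level.

Level $j$ has a height $A_j$ and a width $r_j$:

- the $i$-th short level of a stage has $A_j=r_j=b\max\{1/B,\,2^{i-B}\}$;
- a long level has $A_j=b$ and $r_j=8$.

Thus $r_j\ge b^3$, $A_j\le r_j$ and $A_j\le2r_{j-1}$. The heights in one stage sum to at most $4b$.

Fix nondecreasing $C^1$ functions $\psi$ and $\varphi$ with bounded derivatives. We require $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$, $0\le\varphi\le4$, and $\varphi'\ge1$ on $[-1,1]$. For a node $v$ at level $j$ with parent $v'$, set

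$$H_v(x)=A_j\,\psi(x_{v'}/r_{j-1})\,\varphi(x_v/r_j),$$

where the factor $\psi$ is omitted at level 1.

Let $\Lambda=2(1+5b^{-3}+C_1\sqrt M)$ and $R=160\Lambda B$, with $C_1$ as in Lemma 3. Write $x_-=\max\{-x,0\}$ coordinatewise, and define

$$p(x)=5b^{-3}\sqrt{b^6+\|x_-\|^2},\qquad o(x)=\Lambda\sqrt{R^2+\|x\|^2},\qquad \zeta(x)=1-\psi\Big(\frac{\|x\|}{8R}\Big).$$

For a root-to-leaf path $v_1,\dots,v_M$, the hard function is

$$F=p+o-\zeta\sum_{j=1}^MH_{v_j}.$$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that:*

1. *$\|\sum_vt_v\nabla(\zeta H_v)(x)\|\le C_1\|t\|$ for all $x$ and all coefficient vectors $t$.*
2. *$F$ is $C^1$ and $2\Lambda$-Lipschitz, and $F(0)-\inf F\le16bJ$.*
3. *$\|\partial_1F(x)\|\ge b/23$, unless $\|x\|\le2R$ and $x_{v_M}\ge6$.*

### B. The Federated Instance

Choose the path uniformly at random and let $w_1=0$. Cut the path into consecutive blocks of $D=\lceil C_2\log(2MNKT)\rceil$ nodes, where $C_2$ is a large absolute constant. The last block may be incomplete. Fix two disjoint groups of $N_0$ clients. One group owns the odd blocks and the other owns the even blocks.

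For a scale $\alpha>0$, let

$$\ell(w;\xi)=\delta\Big[\alpha(p+o)-\frac{\sqrt\lambda}{C_1}\sum_v\xi_v\,\zeta H_v\Big](w/\delta).$$

Every $Q_i$ is uniform on sign vectors $\xi$. Neither $\ell$ nor $Q_i$ depends on the path, and Lemma 3(1) gives Assumption 2.

Client $i$ holds one sample $\xi^{(i)}$. It equals $\alpha C_1N/(N_0\sqrt\lambda)$ on the path nodes that the client owns and is zero elsewhere. Then $f(w)=\alpha\delta F(w/\delta)$. The weights $h_i(\xi)=\langle\xi^{(i)},\xi\rangle$ give $\beta=0$ and

$$\|h\|^2=\frac{C_1^2\alpha^2MN}{N_0\lambda}.\tag{3}$$

Call a node $v$ *active* at $x$ if $\|x\|\le4R$ and either $v$ is at level 1 or $x_{v'}\ge b^3/4$. An inactive node has $\nabla(\zeta H_v)(x)=0$. At most $2+2(16R/b^3)^2\le(2M)^C$ nodes are active at any point.

Let $v_0$ be the root. Let $k(x)$ be the largest $k$ for which $v_{kD}$ has an active strict descendant, with $k(x)=0$ if no node is active. At $w=\delta x$, the oracle of client $i$ returns $\nabla f_i(w)$ with the contribution of block $k(x)+1$ multiplied by $\mathrm{Bernoulli}(q)/q$. This oracle is unbiased. By Lemma 3(1), its variance is at most

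$$(\alpha C_1N/N_0)^2D\,(1-q)/q.\tag{4}$$

**Lemma 4.** *Let $\pi=\min\{1,\ 2N_0n/N,\ nKq\}$. If $\lfloor M/D\rfloor\ge16\pi T$, then $\|\partial_\delta f(\hat w)\|\ge\alpha b/23$ with probability at least $1/8$.*

**Proof of Theorem 2.** Choose

$$J=\Big\lfloor\frac{\Delta}{3200\,\delta\epsilon}\Big\rfloor,\qquad B=\bigg\lfloor\frac{\chi}{300\,C_1\epsilon}\sqrt{\frac{\lambda N_0}{NJ}}\bigg\rfloor,\qquad \alpha=200\,\epsilon\sqrt B .$$

The condition on $\epsilon$ gives $J,B\ge1$. The initial gap is at most $16\alpha\delta bJ\le\Delta$. Since $M\le2JB$, the quantity (3) is at most $\chi^2$. The Lipschitz constant satisfies

$$2\alpha\Lambda\le C(\alpha\sqrt M+\epsilon B^2)\le C(\chi\sqrt\lambda+\chi^2\lambda\delta/\Delta).$$

We use two choices of the remaining parameters:

- (i) $N_0=1$ and $q=1$;
- (ii) $N_0=\lfloor N/2\rfloor$ and $1/q=1+\sigma_l^2/(9C_1^2\alpha^2D)$.

In both cases (4) is at most $\sigma_l^2$, so the instances are admissible.

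Since $\alpha b/23>8\epsilon$, Lemma 4 forces $\lfloor M/D\rfloor<16\pi T$. In particular $M<17DT$, which by the definition of $D$ gives $D\le C\iota$. For small enough $c$, the condition on $\epsilon$ now yields $M\ge J\ge D$. Consequently

$$T\ge\frac{M}{32\pi D},\qquad\text{where}\quad M\ge JB\ge c\sqrt{\frac{N_0}N}\,\frac{\chi\sqrt{\lambda\Delta}}{\delta^{1/2}\epsilon^{3/2}} .$$

Choice (i) and $\pi\le2n/N$ give the $\epsilon^{-3/2}$ term with the factor $\sqrt N/n$. Choice (ii) and $\pi\le1$ give it with the factor $1$.

If $\sigma_l>0$, choice (ii) also has $\pi\le9C_1^2\alpha^2DnK/\sigma_l^2$. Together with $M/\alpha^2\ge J/(200\epsilon)^2$, this gives the noise term. The largest of the three bounds is at least a third of their sum. ∎

## VII. Conclusion

Synthetic data need not be unbiased, and the loss need not be smooth, for server-side correction to converge and save communication. For Lipschitz objectives, (2) is the optimal round complexity in terms of $\chi$ and $\lambda$, up to logarithms and in the accuracy range of Theorem 2.

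The guarantees concern a modified algorithm, and the quadratic saving requires small irreducible bias and large client batches. In the lower bound, $\lambda$ is fixed while the total variance $\sigma_a^2$ may grow polynomially in $1/\epsilon$. Whether a fixed $\sigma_a$ permits still fewer rounds remains open. We have not evaluated the method experimentally.

## Appendix: Proofs of Lemmas 1–4

### A. Proof of Lemma 1

Condition on the past, on $u_s$, and on step $s$ being a communication round. Put $X=\operatorname{avg}_i\|x_i\|^2$. Sampling without replacement and Assumption 1 give

$$\mathbb E\hat x=\bar x,\qquad \mathbb E\|\hat x\|^2\le\|\bar x\|^2+\frac{X+\sigma_l^2/K}n=Y_s.\tag{5}$$

Since $\nu\Pr(i\in Z)=1/n$, we have $\mathbb E\theta_i=\bar x+x_i/n$ and

$$\operatorname{avg}_i\mathbb E\|\theta_i\|^2\le2Y_s+\frac{2\nu}n\Big(X+\frac{\sigma_l^2}K\Big)\le2(1+\nu)Y_s .$$

By definition, $\Phi_i(h_i-a_i)=x_i-d_i$. Write $\bar d=\operatorname{avg}_id_i$. The inequality $2\langle x,x-d\rangle\ge\|x\|^2-\|d\|^2$ and Assumption 3 give

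$$2\operatorname{avg}_i\langle\mathbb E\theta_i,x_i-d_i\rangle=2\langle\bar x,\bar x-\bar d\rangle+\frac2n\operatorname{avg}_i\langle x_i,x_i-d_i\rangle\ge Y_s-\frac{\sigma_l^2}{nK}-\beta^2 .$$

Let $a^+$ denote the updated weights. Projection does not increase the distance to $h$, and $\|\Phi_i\|^2\le\lambda$. Hence

$$\begin{aligned}\mathbb E\|a^+-h\|^2-\|a-h\|^2&\le-\eta\Big(Y_s-\frac{\sigma_l^2}{nK}-\beta^2\Big)+2\eta^2\lambda(1+\nu)Y_s\\&=-\frac\eta2Y_s+\eta\Big(\beta^2+\frac{\sigma_l^2}{nK}\Big).\end{aligned}$$

A round occurs with probability $1/E$, independently of the past and of $u_s$. Otherwise $a$ is unchanged. Sum over $s$, use the initial value $\|h\|^2\le\chi^2$, and multiply by $2/\eta$. ∎

### B. Proof of Lemma 2

The second term of $\tilde m_s$ has mean $\operatorname{avg}_i\Phi_ia_i$. Its second moment is at most

$$\|a\|^2\operatorname{avg}_i\mathbb E_{\xi,\xi'\sim Q_i}\|\nabla\ell(u_s;\xi)-\nabla\ell(u_s;\xi')\|^2\le2\chi^2\sigma_a^2,$$

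because the average variance under the $Q_i$ is at most the variance under $Q$. Thus $\tilde m_s$ has mean $\operatorname{avg}_im_i$ and variance at most $(1+2\chi^2)\sigma_a^2$.

The correction $g_s-\tilde m_s$ is conditionally independent of $\tilde m_s$. By (5), it has mean $\bar x$ and second moment at most $EY_s$. This proves unbiasedness. The total variance is at most $S(1+2\chi^2)\sigma_a^2+E\sum_s\mathbb EY_s$, which is at most $S^2V$ by Lemma 1. ∎

### C. Proof of Lemma 3

*Part 1.* Each $\nabla H_v$ has at most two nonzero entries, both bounded by an absolute constant. Each coordinate occurs in at most three of the functions $H_v$. Hence $\|\sum_vt_v\nabla H_v\|\le C\|t\|$.

Next, $\psi(u)\le4|u|$ gives $H_v\le32|x_{v'}|$ beyond level 1. Thus $|\sum_vt_vH_v|\le C\|t\|(1+\|x\|)$. Finally, $\|\nabla\zeta\|\le C/R$, and $\zeta$ vanishes for $\|x\|\ge4R$. The product rule gives the claim, with a constant independent of $R\ge1$.

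*Part 2.* The three terms of $F$ are $C^1$, with Lipschitz constants at most $5b^{-3}$, $\Lambda$ and $C_1\sqrt M$. Both $p$ and $o$ are minimized at zero. The function $P=\sum_jH_{v_j}$ takes values in $[0,16bJ]$.

*Part 3.* It suffices to find one vector $u\ne0$ such that $\langle\nabla F(y),u\rangle\le-b\|u\|/23$ for all $y$ with $\|y-x\|\le1$. Note that $p$ and $-P$ are nonincreasing in every coordinate.

*Case 1: $\|x\|\ge2R-1$.* Take $u=-x/\|x\|$. Then

$$\langle\nabla o(y),u\rangle\le-\Lambda\frac{\|x\|-1}{R+\|x\|+1}\le-\frac\Lambda2 .$$

The choice of $\Lambda$ gives $\langle\nabla F(y),u\rangle\le-1$.

In the remaining cases $\|x\|<2R-1$, so $\zeta=1$ near every $y$ considered.

*Case 2: $\|x_-\|\ge3$.* Take $u=x_-/\|x_-\|$, whose entries are nonnegative. Since $\langle y,u\rangle<0$, neither $o$ nor $-P$ increases along $u$. Moreover,

$$\langle\nabla p(y),u\rangle\le-5b^{-3}\,\frac{\|x_-\|-1}{\|x_-\|+2}\le-2 .$$

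*Case 3: $\|x_-\|<3$ and $x_{v_M}<6$.* Take the first stage whose long path coordinate is below 6 at $x$. Let $u$ equal $1$ on that coordinate, $b$ on the short path coordinates of the stage with $x_v\le2$, and $0$ elsewhere. Then $\|u\|\le\sqrt2$.

Given $y$, let $v_j$ be the first path node of this stage with $y_{v_j}<r_j$. It exists because the long coordinate is below 7. If $v_j$ is short, then $x_{v_j}<2$, so $u_{v_j}=b$.

The factor $\psi$ in $H_{v_j}(y)$, if present, equals 1. Indeed, the parent of $v_j$ is either an earlier node of the stage, whose coordinate is at least its width, or the previous long node, whose coordinate is at least 5. There are now two possibilities.

- If $y_{v_j}\ge-r_j$, then $u_{v_j}\partial_{v_j}P(y)\ge u_{v_j}A_j/r_j\ge b/8$.
- If $y_{v_j}<-r_j$, then $r_j\ge b^3$ and $\|y_-\|\le4$ give $\partial_{v_j}p(y)\le-1$, while $u_{v_j}\ge b$.

By monotonicity, $\langle\nabla(p-P)(y),u\rangle\le-b/8$ in both cases. Also $\langle y,u\rangle\le7+3bB\le10/b$, so

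$$\langle\nabla o(y),u\rangle\le\frac{10\Lambda}{bR}=\frac b{16}.$$

Therefore $\langle\nabla F(y),u\rangle\le-b/16\le-b\|u\|/23$. ∎

### D. Proof of Lemma 4

Stop the protocol after $8T$ rounds. By Markov's inequality, this changes its output with probability at most $1/8$. Draw in advance its random bits, the client sets and all oracle coins. These are independent of the path.

Call a round *useful* if some sampled member of the two groups has a coin equal to 1. Each round is useful with probability at most $\pi$. Let $\Gamma=\lfloor M/D\rfloor$. Since $\Gamma\ge16\pi T$, there are at most $\Gamma-1$ useful rounds with probability at least $1/2$. Fix such an outcome of the advance draws.

Define the *$k$-truncated oracle* by deleting all blocks after block $k$ and replacing $k(x)$ by $\min\{k(x),k\}$. It depends on the path only through $v_{kD}$. It agrees with the true oracle when both of the following hold:

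- (A) no active node is a strict descendant of $v_{(k+1)D}$;
- (B) the client does not own block $k+1$, or its coin is 0.

Indeed, (A) gives $k(x)\le k$, and all active path nodes lie in blocks up to $k(x)+1$. Block $k+1$ can therefore contribute only as the masked block. Under (B) that contribution is zero.

Now consider a modified run. Suppose that $k$ useful rounds precede the current round. If the current round is useful, give the owners of block $k+1$ the $(k+1)$-truncated oracle. In every other case, give the client the $k$-truncated oracle. Because ownership alternates, (B) always holds at the assigned truncation level.

By induction, the modified history after $k$ useful rounds depends only on $v_{kD}$. Every query to a $k'$-truncated oracle therefore depends only on $v_{k'D}$, where $k'\le\Gamma-1$. The next $D$ branch choices are independent of that query. Since at most $(2M)^C$ nodes are active, (A) fails for it with probability at most $(2M)^C2^{-D}$.

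The modified output is independent of the branch choices in block $\Gamma$. A vector of norm at most $2R$ has at most $R^2\le(2M)^C$ coordinates that are at least 6. Thus the output, divided by $\delta$, meets the exception in Lemma 3(3) with probability at most $(2M)^C2^{-D}$.

For large $C_2$, the union of these events has probability at most

$$(8nKT+1)(2M)^C2^{-D}\le\tfrac14 .$$

Outside this union, the modified run coincides with the stopped run, and its output satisfies $\|\partial_\delta f(\hat w)\|\ge\alpha b/23$. For the original protocol, this inequality therefore holds with probability at least $\frac12-\frac14-\frac18=\frac18$. ∎
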